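# The Critical Momentum for Removing Long-Run Optimizer-Induced Bias in Adaptive Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive optimizer driven by unbiased gradient estimates need not follow its exact-gradient direction on average. Same-query extrapolation lowers the one-step error from $O(q^{-1})$ to $O(q^{-2})$, where $q$ is the number of directions per step. We determine when persistent state can make the *long-run* error exactly zero at fixed $q$.

Let $T$ be a continuous target map. We seek an optimizer whose long-run mean update is $T(g)$ under every admissible noise law with mean $g$, and which forgets its past like $\beta^k$. For convex noise classes satisfying a regularity condition, such as all laws on a convex body, the infimum of such $\beta$ over all optimizers is
$$\beta_*=(1+\kappa_*^2)^{-q/2}.$$
Here $\kappa_*$ is the smallest complex radius of analyticity of $T$, measured in noise standard deviations.

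For the stationary directions of Adam, RMSProp, R-AdaZO, and regularized Muon, with stabilizer $\epsilon$ and blockwise second moments at most $\sigma^2\ge\epsilon^2$, an explicit two-buffer optimizer attains $\beta_*=(1+\epsilon^2/\sigma^2)^{-q/2}$ in every dimension. With one zeroth-order direction per step, it converges without a sampling-bias floor on smooth objectives with Lipschitz sample losses.

## 1 Introduction

Zeroth-order (ZO) methods train a model from loss values alone. They are used when derivatives cannot be accessed (Chen et al., 2019) and when backpropagation does not fit in memory (Malladi et al., 2023). Adaptive ZO methods pass a noisy gradient estimate to a nonlinear rule such as Adam or Muon. The nonlinearity turns centered noise into systematic error.

Anonymous (2027) calls this error *optimizer-induced bias*. That paper freezes the incoming state and shows that the next update and state have sampling bias $O(q^{-1})$. Its Corrected Same-Query Extrapolation (C-SQE) reduces the bias to $O(q^{-2})$, and further extrapolation reaches any fixed order for the update. No choice of order gives exactness. The mean of a statistic of $q$ samples is a polynomial in the sampling law (Halmos, 1946), and the Adam and Muon maps are not polynomials.

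This obstruction concerns a single step. A stateful optimizer also depends on all earlier estimates, with influence that decays at its momentum rate. For small learning rates, the trajectory is governed by the long-run mean update. This leads to our first question.

> ***Q1*: At a fixed number of directions, which maps can be the exact long-run mean update of an optimizer, and how much momentum is required?**

We answer *Q1* with an identity. Around the mean of each admissible noise law, take the largest complex ball on which the target is holomorphic, using the noise covariance as the metric. If the smallest radius is $\kappa_*$, exactness is impossible below the momentum $(1+\kappa_*^2)^{-q/2}$ and possible above it. The lower bound allows randomization and unlimited storage.

The general construction has constants that depend on the dimension. This raises a second question.

> ***Q2*: Can the Adam and Muon directions be realized at the critical momentum, with storage comparable to theirs?**

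We answer *Q2* with the *Restarted Rotation Optimizer (RRO)*. Each estimate rotates and rescales a pair of buffers, which are reset at random times. The reset law is chosen so that the mean of one buffer is proportional to the target direction.

The paper makes four contributions.

- **The critical momentum.** We determine it for every continuous target and every noise class satisfying Assumption 2.3 (Theorem 4.1).
- **An explicit optimal method.** RRO attains it for the Adam and regularized Muon directions under a second-moment bound, for every $q\ge1$ (Theorem 4.2). For the two-point estimator with Lipschitz losses, we locate $\log(1/\beta_*)$ within a factor of four in every dimension (Corollary 4.2).
- **General constraints.** For noise supported on a convex body, exactness is compatible with any output constraint that contains the target's range in its interior (Corollary 4.1).
- **Convergence without a sampling floor.** On smooth objectives with Lipschitz sample losses, RRO converges with $q=1$ and fixed optimizer coefficients. It also tracks the exact-gradient path of the smoothed objective (Theorem 4.3).

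## 2 Preliminaries and Related Work

### 2.1 Zeroth-Order Optimization

**Problem formulation.** We minimize $F(x)=\mathbb E_\xi f(x;\xi)$ over $\mathbb R^d$. The parameter is divided into $m\times n$ blocks with $m\ge n$, and $\bar n:=d/m$. Coordinatewise optimizers correspond to $m=n=1$. Unmarked norms are Euclidean or Frobenius norms.

**ZO gradient estimator.** For $r>0$ and an independent direction $z$ uniform on the unit sphere, one estimate is
$$X=\frac d{2r}\big(f(x+rz;\xi)-f(x-rz;\xi)\big)z. \tag{1}$$
Its mean is $\nabla F_r(x)$, where $F_r$ averages $F$ over a ball of radius $r$. Each step receives $q$ independent estimates.

**Assumption 2.1 (Objective regularity).** *$F$ is bounded below and $\nabla F$ is $L$-Lipschitz.*

**Assumption 2.2 (Oracle regularity).** *Each $f(\cdot;\xi)$ is $G$-Lipschitz.*

Assumption 2.1 is used only in Theorem 4.3. We write $\mathcal Z_G$ for the class of laws of (1) permitted by Assumption 2.2.

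### 2.2 Optimizer Responses

**Target maps.** Under a constant exact gradient $g$, the updates of Adam, RMSProp, and R-AdaZO (Shu et al., 2025), with the stabilizer inside the square root, converge coordinatewise to $g/\sqrt{g^2+\epsilon^2}$. Regularized Muon converges to the matrix version. All four are covered by the blockwise map
$$\Psi_\epsilon(Z):=Z(Z^\top Z+\epsilon^2I)^{-1/2}. \tag{2}$$

**General optimizers.** An optimizer is any procedure, possibly randomized, that reads $q$ estimates per step and returns a vector. Let $h_k(X_1,\dots,X_{qk})$ be its expected $k$th output given its inputs, *listed from newest to oldest*. Set $h_0=0$. Then $h_l-h_k$ compares a run of $l$ steps with a fresh run that saw only the latest $k$ batches.

Let $\mathcal P$ be a class of laws on $\mathbb R^d$. Write $g_\mu$ and $\Sigma_\mu$ for the mean and covariance of $\mu$, and $\mathbb E_\mu$ for expectation under i.i.d. inputs from $\mu$.

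**Definition 2.1.** *An optimizer has forgetting factor $\beta\in(0,1)$, with constant $A$, if*
$$\big(\mathbb E_\mu\|h_l-h_k\|^2\big)^{1/2}\le A\beta^k\qquad(l\ge k\ge0,\ \mu\in\mathcal P). \tag{3}$$
*It realizes $T$ on $\mathcal P$ if $\lim_k\mathbb E_\mu h_k=T(g_\mu)$ for every $\mu\in\mathcal P$. The critical momentum $\beta_*(T,\mathcal P)$ is the infimum of the forgetting factors of optimizers realizing $T$. It is $1$ if there are none.*

For bounded estimates, Adam, RMSProp, and regularized Muon satisfy (3) with $\beta$ equal to their largest averaging coefficient. Indeed, the two runs have states differing by $O(\beta^k)$, and the output is Lipschitz in the state.

**Noise classes.** Call $\mu\in\mathcal P$ *regular* if it has bounded support, $\Sigma_\mu\succ0$, and the tilted law $(1+\langle b,X-g_\mu\rangle)\mu$ belongs to $\mathcal P$ for all sufficiently small $b\in\mathbb R^d$. Define its complex balls by
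$$\mathbb B_\mu(\kappa):=\{y\in\mathbb C^d:(y-g_\mu)^*\Sigma_\mu^{-1}(y-g_\mu)<\kappa^2\}.$$
Let $\kappa(T,\mu)$ be the supremum of $\kappa$ such that $T$ agrees, on a real neighborhood of $g_\mu$, with a holomorphic map on $\mathbb B_\mu(\kappa)$. It is zero if no such ball exists.

**Assumption 2.3 (Noise regularity).** *The moment matrices $\Gamma_\mu:=\mathbb E_\mu[(1,X)(1,X)^\top]$, $\mu\in\mathcal P$, are bounded. There is a nonempty convex set $\mathcal P^\circ\subset\mathcal P$ of regular laws whose moment matrices are dense among them.*

Three examples are:

- all laws on a convex body $K$;
- the class $\mathcal V_\sigma$ of laws on $\mathbb R^d$ with $\mathbb E XX^\top\preceq\sigma^2I_d$;
- the class $\mathcal S_\sigma$ in which each matrix block satisfies $\mathbb E X^\top X\preceq\sigma^2I_n$ and $\mathbb E XX^\top\preceq\sigma^2I_m$.

In each case, take $\mathcal P^\circ$ to be the boundedly supported, nondegenerate laws that satisfy any moment inequalities strictly. Truncation and mixing give density. Lemma A.1 shows that $\mathcal Z_G\subset\mathcal V_{2G}\subset\mathcal S_{2G\sqrt m}$.

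### 2.3 Related Work

**Noise in adaptive ZO optimization.** Dbouk et al. (2026) show that directional noise can dominate Adam's second moment. Lang et al. (2026) reduce the noise entering Muon by working in subspaces. These works motivate asking which exact-gradient directions a ZO method can reproduce.

**Optimizer bias correction.** C-SQE is our starting point. Nayak et al. (2026) correct coupling and inversion biases in stochastic preconditioners, and Kim and Fan (2026) cancel the leading Gaussian bias of private Muon. AdaShift (Zhou et al., 2019) and ADOPT (Taniguchi et al., 2024) decorrelate the gradient from its normalizer, leaving a preconditioner that depends on the noise law. We require the entire mean direction to be independent of that law, apart from its mean.

**Unbiased estimation with random sample sizes.** Multilevel methods remove or reduce bias by randomizing the sample size (Blanchet et al., 2019; Asi et al., 2021). Their sample-size distributions have polynomial tails before truncation. Randomly truncated series of products of independent samples apply to analytic targets (Blanchet et al., 2015; Chopin et al., 2024). We use that idea, with the product spread across iterations. Our contribution is the optimal geometric rate and an expansion that attains it over a whole noise class.

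**Bernoulli factories.** The closest qualitative result is due to Nacu and Peres (2005). On a closed subinterval of $(0,1)$, a $(0,1)$-valued function of a coin's bias can be simulated with exponential sample-size tails exactly when it is real analytic. Our lower bound also proceeds by analytic continuation, using the likelihood-ratio argument of Chapman and Robbins (1951). We know of no earlier exact rate of the kind in Theorem 4.1.

**Random matrix products.** LiSSA estimates an inverse through products of independent factors (Agarwal et al., 2017). Random products of rotations, and random evolution times for matrix functions, appear in quantum algorithms (Campbell, 2019; Wang et al., 2024). RRO is related to both constructions.

## 3 Long-Run Bias and Proposed Method

### 3.1 The Memory Required for Exactness

Fast forgetting forces the mean response to extend far into the complex domain. The following theorem does not need Assumption 2.3.

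**Theorem 3.1 (Necessary memory).** *Suppose an optimizer realizes $T$ on $\mathcal P$ and satisfies (3). For every regular $\mu\in\mathcal P$, the map $T$ is analytic at $g_\mu$ and, with $J:=\nabla T(g_\mu)$,*
$$\begin{aligned}
&\text{Rate:}&&\beta\ge\big(1+\kappa(T,\mu)^2\big)^{-q/2},\\
&\text{Size:}&&A^2q\,\frac{1+\beta}{1-\beta}\ge\operatorname{tr}(J\Sigma_\mu J^\top).
\end{aligned} \tag{4}$$

The first bound holds however large $A$ is. The second involves the leading covariance of the plug-in update, and $q(1+\beta)/(1-\beta)$ is the effective sample size of a moving average. Appendix A.1 contains the proof.

### 3.2 The Restarted Rotation Optimizer

Fix $0<\epsilon\le\sigma$ and set
$$\gamma:=\frac{\epsilon}{\sigma^2},\qquad\rho:=\frac{\sigma}{\sqrt{\sigma^2+\epsilon^2}},\qquad\tau:=\frac1{1-\rho}.$$
Consider first scalar estimates with $\mathbb EX^2\le\sigma^2$. A product of $j$ independent factors $\rho(1+i\gamma X)$ has second moment at most one and mean exactly $[\rho(1+i\gamma g)]^j$. The target is a positive mixture of the imaginary parts of these means:
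$$\frac g{\sqrt{g^2+\epsilon^2}}=\sum_{j\ge1}w_j\operatorname{Im}\big[(\rho(1+i\gamma g))^j\big],\qquad|g|\le\sigma, \tag{5}$$
where
$$w_j:=\frac{2\gamma}{\pi\rho^j}\int_0^\infty\big(1+\gamma\sqrt{\epsilon^2+s^2}\big)^{-j-1}ds,\qquad W:=\sum_{j\ge1}w_j. \tag{6}$$

RRO stores buffers $C\in\mathbb R^{n\times n}$ and $S\in\mathbb R^{m\times n}$ for each block, together with one shared age $j$. Initially $C=S=0$, and the age has law $(w_j/W)_{j\ge1}$. Each estimate is processed as follows.

1. With probability $w_{j+1}/w_j$, increase the age by one. Otherwise, reset to $j=1$, $C=I$, $S=0$.
2. In every block, update simultaneously
$$C\leftarrow\rho(C-\gamma X^\top S),\qquad S\leftarrow\rho(S+\gamma XC). \tag{7}$$

After the $q$ estimates of step $t$, the optimizer executes
$$u_t=WS,\qquad x_{t+1}=x_t-\eta u_t. \tag{8}$$

Given the reset decisions, the transition is affine in each estimate. Its one-step sampling bias is therefore zero, for both the update and the state.

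**Remark 3.1 (Cost).** Coordinatewise RRO stores two numbers per parameter, as Adam does. Matrix RRO stores at most twice as many as Muon and uses two matrix products per estimate. The buffers are unconstrained and need no orthogonalization. The reset probabilities depend only on $j$ and $\epsilon/\sigma$.

## 4 Theory

We first show that the rate in Theorem 3.1 is sharp. We then analyze RRO, including its iterates. All proofs are in Appendix A.

### 4.1 Exact Realization Guarantees

**Theorem 4.1 (Critical momentum).** *Let $\mathcal P$ satisfy Assumption 2.3, and let $T$ be a continuous $\mathbb R^p$-valued map on the set of its means. For every $q\ge1$,*
$$\beta_*(T,\mathcal P)=(1+\kappa_*^2)^{-q/2},\qquad\kappa_*:=\inf_{\mu\in\mathcal P^\circ}\kappa(T,\mu). \tag{9}$$
*Every $\beta\in(\beta_*,1)$ is attained by a time-homogeneous optimizer whose outputs have uniformly bounded second moments and whose only data-dependent state is one complex number.*

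Theorem 3.1 examines one noise law at a time. Theorem 4.1 says that these local obstructions are the only ones, although the optimizer knows neither the mean nor the covariance.

The next corollary concerns constraints on the outputs. These may include second moments or matrix preconditioners as well as directions.

**Corollary 4.1 (Constraints and covariance).** *Let $\mathcal P$ consist of all laws on a convex body $K$, let $T$ be continuous, and fix $\beta\in(\beta_*,1)$. There is a constant $c$ with the following property. For every integer $B\ge1$, some optimizer with forgetting factor $\beta$ realizes $T$ and, once it has seen $B$ estimates, surely satisfies*
$$\|u_t-T(\bar X_B)\|\le c/B, \tag{10}$$
*where $\bar X_B$ averages the latest $B$ estimates. Its output covariance is then $B^{-1}J\Sigma_\mu J^\top+O(B^{-3/2})$. Any set containing $T(K)$ in its interior contains all its outputs when $B$ is large enough.*

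This optimizer stores its input history, and its constant $A$ depends on $B$. For the Adam and Muon directions, RRO gives explicit constants and reaches the threshold itself.

**Theorem 4.2 (Exactness and optimality of RRO).** *Let $0<\epsilon\le\sigma$. For every block shape and every $q\ge1$, RRO realizes $\Psi_\epsilon$ on $\mathcal S_\sigma$ and satisfies (3) with*
$$\beta=\rho^q=\beta_*(\Psi_\epsilon,\mathcal S_\sigma),\qquad A=W\sqrt{\bar n},\qquad W\le4\big(1+\log(\sigma/\epsilon)\big). \tag{11}$$
*Each update block satisfies $\mathbb E\,u_t^\top u_t\preceq W^2I$. If all input blocks have operator norm at most $\sigma$, all update blocks have operator norm at most $W$.*

The laws of the estimator (1) form a smaller class, which an optimizer might exploit. The next corollary limits the possible gain.

**Corollary 4.2 (Two-point estimates).** *For every dimension, block shape, and $\epsilon>0$,*
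$$\Big(1+\frac{\epsilon^2}{G^2}\Big)^{-q/2}\le\beta_*(\Psi_\epsilon,\mathcal Z_G)\le\Big(1+\frac{\epsilon^2}{4G^2}\Big)^{-q/2}. \tag{12}$$
*Every optimizer realizing $\Psi_\epsilon$ on $\mathcal Z_G$ with $A\le a\sqrt{\bar n}$ satisfies*
$$q\,\frac{1+\beta}{1-\beta}\ge\frac{mG^2}{a^2\epsilon^2}. \tag{13}$$
*For $q=1$ and $\sigma=2G\sqrt m\ge\epsilon$, RRO has $a=W$ and $(1+\beta)/(1-\beta)\le32mG^2/\epsilon^2$.*

The scale $\sqrt{\bar n}$ is the norm of a sign update, or of an update with orthonormal columns in each block. At this scale, the required memory length is $G^2/\epsilon^2$ for Adam and $mG^2/\epsilon^2$ for Muon, up to a factor $O(W^2)$.

### 4.2 Convergence Guarantees

The sampling law now changes with the iterate. Let $x^{(0)}=x_0,x^{(1)},\dots$ be the iterates at successive resets. The mean time between resets is $\ell:=W/w_1$, so $N$ cycles use $Q:=\ell N$ directions in expectation. Before the first reset the parameter does not move, and this wait has mean at most $\tau$.

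**Theorem 4.3 (Convergence with one direction per step).** *Under Assumptions 2.1 and 2.2, run RRO with $q=1$ and $\sigma=2G\sqrt m\ge\epsilon$. Write $g^{(i)}:=\nabla F_r(x^{(i)})$ and $\Delta_r:=F_r(x_0)-\inf F$. For every $\eta>0$,*
$$\frac1N\sum_{i<N}\mathbb E\langle g^{(i)},\Psi_\epsilon(g^{(i)})\rangle\le\frac{\Delta_r}{\eta Q}+\eta L\bar nW^2\tau\Big(1+\frac{4G}\epsilon\Big). \tag{14}$$
*Let $\bar x^{(i+1)}=\bar x^{(i)}-\eta\ell\,\Psi_\epsilon(\nabla F_r(\bar x^{(i)}))$, with $\bar x^{(0)}=x_0$. For every fixed $t>0$, as $\eta\to0$,*
$$\max_{i\le t/(\eta\ell)}\mathbb E\|x^{(i)}-\bar x^{(i)}\|=O(\sqrt\eta). \tag{15}$$

For $\|g\|\le G$ we have $\langle g,\Psi_\epsilon(g)\rangle\ge\|g\|^2/\sqrt{G^2+\epsilon^2}$. If the Hessian of $F$ is also Lipschitz, then $\|\nabla F-\nabla F_r\|=O(r^2)$. Taking $\eta\propto Q^{-1/2}$ therefore gives
$$\frac1N\sum_{i<N}\mathbb E\|\nabla F(x^{(i)})\|^2=O(Q^{-1/2}+r^4).$$
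The corresponding C-SQE bound has an additional term $q^{-4}$. For Adam and Muon, it also sends the momentum coefficient to one as the horizon grows. Here only the learning rate depends on the horizon.

## 5 Conclusion

Persistent state can remove long-run optimizer-induced bias at a fixed query budget per step. On the noise classes considered here, the necessary momentum is determined by the target's radius of analyticity, measured in units of noise. RRO reaches this threshold for the Adam and regularized Muon directions.

**Limitations.** We reproduce the stationary mean direction, not the transient response of the original optimizer. The required memory is very long for very small $\epsilon$, and Theorem 3.1 excludes unregularized sign and polar maps on $\mathcal Z_G$. The constants in Theorem 4.1 depend on the dimension. RRO needs a known second-moment bound and does not adapt to smaller noise. The paper contains no experiments.

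## A Proofs

We begin with two lemmas. The first is a directional version of the second-moment bound of Shamir (2017).

**Lemma A.1 (Second moments).** $\mathcal Z_G\subset\mathcal V_{2G}\subset\mathcal S_{2G\sqrt m}$.

*Proof.* For $d=1$, we have $|X|\le G$. Let $d\ge2$, and fix $\xi$ and a unit vector $v$. The function
$$\phi(z):=\frac{f(x+rz;\xi)-f(x-rz;\xi)}{2r}$$
is odd and $G$-Lipschitz. The spherical Laplacian has spectral gap $d-1$, and gap $2d$ on even functions. The first gap gives $\mathbb E\phi^2\le G^2/(d-1)$.

The function $\psi:=\phi\langle v,z\rangle$ is even. Its mean is $1/d$ times a directional derivative of the ball average of $f(\cdot;\xi)$, so $|\mathbb E\psi|\le G/d$. The product rule gives $\mathbb E\|\nabla\psi\|^2\le2G^2/d+2G^2/(d-1)$. Hence
$$\mathbb E\langle v,X\rangle^2=d^2\,\mathbb E\psi^2\le G^2\Big(2+\frac d{d-1}\Big)\le4G^2.$$

For the second inclusion, a block $X$ and a unit $v\in\mathbb R^n$ satisfy $\mathbb E\|Xv\|^2=\sum_{a\le m}\mathbb E\langle X,e_av^\top\rangle^2\le4mG^2$. The same argument applies to $X^\top$, with $n\le m$ terms. □

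**Lemma A.2 (Analyticity of the target).** *The map $\Psi_\epsilon$ extends holomorphically to $\{y:\|\operatorname{Im}y\|<\epsilon\}$. If a regular law $\mu$ has mean zero and diagonal covariance with first entry $s^2$, then $\kappa(\Psi_\epsilon,\mu)\le\epsilon/s$.*

*Proof.* Formula (2), with the ordinary transpose and the principal square root, is holomorphic wherever $Z^\top Z$ has no eigenvalue in $(-\infty,-\epsilon^2]$. Such an eigenvalue would give
$$H=\begin{pmatrix}0&Z^\top\\Z&0\end{pmatrix}$$
a purely imaginary eigenvalue of modulus at least $\epsilon$. The real and imaginary parts of $H$ are symmetric. Every eigenvalue of $H$ therefore has imaginary part at most $\|\operatorname{Im}Z\|_{\rm op}<\epsilon$ in absolute value. This proves the first claim.

Along the first coordinate axis, the map is $t/\sqrt{t^2+\epsilon^2}$. Its Taylor series at zero has radius $\epsilon$, which proves the second claim. □

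### A.1 Proof of Theorem 3.1

Write $g=g_\mu$ and $\Sigma=\Sigma_\mu$. For $y\in\mathbb C^d$, define
$$s_y(X):=(y-g)^\top\Sigma^{-1}(X-g).$$
For real $y$ near $g$, the law $(1+s_y)\mu$ belongs to $\mathcal P$ and has mean $y$. For all complex $y$,
$$\mathbb E_\mu|1+s_y|^2=1+(y-g)^*\Sigma^{-1}(y-g).$$

**Rate.** Consider the polynomials
$$P_k(y):=\mathbb E_\mu\Big[(h_k-h_{k-1})\prod_{i\le qk}(1+s_y(X_i))\Big].$$
Cauchy–Schwarz, independence, and (3) give
$$\|P_k(y)\|\le A\beta^{k-1}\big(1+(y-g)^*\Sigma^{-1}(y-g)\big)^{qk/2}.$$
Thus $\sum_kP_k$ converges locally uniformly on $\mathbb B_\mu(\sqrt{\beta^{-2/q}-1})$.

For real $y$ near $g$, its $l$th partial sum is the mean of $h_l$ under $(1+s_y)\mu$. Its limit is therefore $T(y)$. Hence $\kappa(T,\mu)^2\ge\beta^{-2/q}-1$.

**Size.** Let $J_l$ be the Jacobian of the $l$th partial sum at $g$. Local uniform convergence of holomorphic maps gives $J_l\to J$. With $V_i:=\Sigma^{-1/2}(X_i-g)$,
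$$J_l\Sigma^{1/2}=\sum_{i\le ql}\mathbb E_\mu[h_lV_i^\top].$$
Let $a_k^2$ be the sum of $\|\mathbb E_\mu h_lV_i^\top\|^2$ over the $k$th newest batch. The coordinates of the $V_i$ are orthonormal, and $h_k$ is independent of older batches. Bessel's inequality gives
$$t_k:=\sum_{j>k}a_j^2\le A^2\beta^{2k}.$$
Summation by parts yields
$$\sum_{k\ge1}\beta^{1-k}a_k^2=t_0+(1-\beta)\sum_{k\ge1}\beta^{-k}t_k\le A^2(1+\beta).$$
By Cauchy–Schwarz,
$$\|J_l\Sigma^{1/2}\|^2\le q\Big(\sum_ka_k\Big)^2\le A^2q\,\frac{1+\beta}{1-\beta}.$$
Letting $l\to\infty$ completes the proof. □

### A.2 Proof of Theorem 4.1

The lower bound follows from Theorem 3.1. For the upper bound, fix $(1+\kappa_*^2)^{-q/2}<\beta<1$ and put $b:=\beta^{1/q}$. Choose $0<\kappa<\kappa_*$ such that $R:=\sqrt{1+\kappa^2}>1/b$.

**The union of the balls is convex.** The closure $\mathcal M$ of the moment matrices is compact and convex, and it contains a positive definite matrix. Define a norm and its dual on $\mathbb C^{1+d}$ by
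$$|a|_{\mathcal P}^2:=\max_{\Gamma\in\mathcal M}a^*\Gamma a=\sup_{\mu\in\mathcal P}\mathbb E_\mu|a^*(1,X)|^2,\qquad\mathcal N(v):=\max_{|a|_{\mathcal P}\le1}|a^*v|.$$
The function $2\operatorname{Re}a^*v-a^*\Gamma a$ is continuous, concave in $a$, and affine in $\Gamma$. Since $\mathcal M$ is compact and convex, the minimax theorem (Sion, 1958) gives
$$\mathcal N(v)^2=\min_{\Gamma\in\mathcal M}\ \sup_a\big(2\operatorname{Re}a^*v-a^*\Gamma a\big).$$
The inner supremum is convex in $\Gamma$. On positive definite matrices it equals the continuous function $v^*\Gamma^{-1}v$. Mixing a minimizer with a small multiple of a positive definite element of $\mathcal M$, and then using density, shows that
$$\mathcal N(v)^2=\inf_{\mu\in\mathcal P^\circ}v^*\Gamma_\mu^{-1}v.$$
For $v=(1,y)$, the Schur complement formula gives $v^*\Gamma_\mu^{-1}v=1+(y-g_\mu)^*\Sigma_\mu^{-1}(y-g_\mu)$. Therefore
$$\Omega:=\{y:\mathcal N(1,y)<R\}=\bigcup_{\mu\in\mathcal P^\circ}\mathbb B_\mu(\kappa). \tag{16}$$
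Jensen's inequality also gives $\mathcal N(1,g_\mu)\le1$ for every $\mu\in\mathcal P$.

**The local extensions agree.** Let $T_\mu$ be the holomorphic extension on $\mathbb B_\mu(\kappa)$. Suppose $y$ lies in the balls of $\mu_0,\mu_1\in\mathcal P^\circ$, and set $\mu_s:=(1-s)\mu_0+s\mu_1$. Convexity of $\Gamma\mapsto v^*\Gamma^{-1}v$ shows that $y\in\mathbb B_{\mu_s}(\kappa)$ for all $s\in[0,1]$.

For $s'$ close to $s$, both $T_{\mu_s}$ and $T_{\mu_{s'}}$ equal $T$ on a real neighborhood of $g_{\mu_{s'}}$. By the identity theorem they agree on the convex intersection of their balls. Thus $s\mapsto T_{\mu_s}(y)$ is locally constant, hence constant.

The extensions define one holomorphic map on $\Omega$. By density and continuity it equals $T$ at every mean of $\mathcal P$. We continue to call it $T$.

**Expansion in powers of affine functions.** Choose $\delta>0$ and $R_1<R$ such that $R_2:=R_1/(1+\delta)>1/b$. Choose a complex norm $\widetilde{\mathcal N}$, smooth away from zero, with
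$$\mathcal N\le\widetilde{\mathcal N}\le(1+\delta)\mathcal N.$$
A multiple of $(\sum_i|a_i^*v|^{2k})^{1/(2k)}$ works, where the $a_i$ form a fine net of the $|\cdot|_{\mathcal P}$ unit sphere and $k$ is large.

Let $\varrho(y):=\widetilde{\mathcal N}(1,y)-R_1$ and $D:=\{\varrho<0\}$. The domain $D$ is bounded and convex, contains all the means, and has closure in $\Omega$. Since $\varrho$ is convex and negative somewhere, its gradient does not vanish on $\partial D$.

We use the Cauchy–Leray formula (Range, 1986, Chapter IV, §3). For a bounded convex domain with a $C^2$ defining function $\varrho$, and $T$ holomorphic near its closure, it states that
$$T(y)=\frac1{(2\pi i)^d}\int_{\partial D}\frac{T(\zeta)\,\partial\varrho\wedge(\bar\partial\partial\varrho)^{d-1}}{\big(\sum_k\frac{\partial\varrho}{\partial\zeta_k}(\zeta)(\zeta_k-y_k)\big)^d},\qquad y\in D. \tag{17}$$

Let $\Lambda_\zeta$ be the complex linear functional whose real part is the differential of $\widetilde{\mathcal N}$ at $(1,\zeta)$. Convexity and complex homogeneity give $|\Lambda_\zeta(v)|\le\widetilde{\mathcal N}(v)$ and $\Lambda_\zeta(1,\zeta)=R_1$. The sum in the denominator of (17) is therefore $\frac12(R_1-\Lambda_\zeta(1,y))$.

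Define the affine function $\lambda_\zeta(y):=\Lambda_\zeta(1,y)/(1+\delta)$. Since $|\Lambda_\zeta|/(1+\delta)\le\mathcal N$, duality gives
$$\mathbb E_\mu|\lambda_\zeta(X)|^2\le1\qquad(\mu\in\mathcal P). \tag{18}$$
Let $\omega$ be normalized surface measure on $\partial D$. Formula (17) becomes
$$T(y)=\int\chi(\zeta)\big(1-\lambda_\zeta(y)/R_2\big)^{-d}\,\omega(d\zeta)$$
for a bounded $\mathbb C^p$-valued function $\chi$. Since $|\lambda_\zeta(g_\mu)|\le1$, the binomial series gives
$$T(g_\mu)=\operatorname{Re}\sum_{j\ge0}\int c_j(\zeta)\lambda_\zeta(g_\mu)^j\,\omega(d\zeta), \tag{19}$$
where $c_j:=\binom{j+d-1}jR_2^{-j}\chi$. Because $R_2>1/b$, there is $A_0$ such that $\|c_j(\zeta)\|\le A_0b^j$.

**The optimizer.** Keep an age $j$, a label $\zeta$, and a complex number $s$, initially zero. On receiving $X$, reset with probability $1-b$: set $j=1$, draw $\zeta\sim\omega$, and put $s=\lambda_\zeta(X)$. Otherwise increase $j$ and multiply $s$ by $\lambda_\zeta(X)$. After each batch, output
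$$\operatorname{Re}\int c_0\,d\omega+\frac{\operatorname{Re}(c_j(\zeta)s)}{(1-b)b^{j-1}}.$$
The age and label are independent of the data. By (18), $\mathbb E|s|^2\le1$, so the outputs have bounded second moments. Averaging over the resets gives, for $k\ge1$,
$$h_k=\operatorname{Re}\sum_{j=0}^{qk}\int c_j(\zeta)\prod_{i=1}^j\lambda_\zeta(X_i)\,\omega(d\zeta). \tag{20}$$
Independence and (19) show that the optimizer realizes $T$. By (18), the $j$th term has $L^2$ norm at most $A_0b^j$. Summing the tail proves (3) with factor $b^q=\beta$. □

### A.3 Proof of Corollary 4.1

The class contains all point masses on $K$. Thus (18) gives $|\lambda_\zeta|\le1$ on $K$, and (19) holds throughout $K$.

Until $B$ estimates are available, output $T$ at their running mean. Afterwards use (20), with one change: for $j\le B$, average the product over all ordered $j$-tuples of distinct indices in $\{1,\dots,B\}$. The expectation is unchanged. So is $h_l-h_k$ whenever $qk\ge B$. All outputs are bounded, so the optimizer realizes $T$ with forgetting factor $\beta$.

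Since $\lambda_\zeta$ is affine, $\lambda_\zeta(\bar X_B)^j$ is the average of the same product over *all* $j$-tuples. A random tuple contains a repetition with probability at most $j^2/(2B)$. The two averages therefore differ by at most $j^2/B$, and
$$\|u_t-T(\bar X_B)\|\le\frac{A_0}B\sum_jj^2b^j+2A_0\sum_{j>B}b^j\le\frac cB.$$

The map $T$ is smooth near $K$. Hence $u_t-T(g_\mu)-J(\bar X_B-g_\mu)$ has $L^2$ norm $O(1/B)$, which gives the covariance claim. The constraint claim follows from compactness of $T(K)$. □

### A.4 Proof of Theorem 4.2

**Weights.** Put $\lambda(s):=\sqrt{\epsilon^2+s^2}$. Since $1+\gamma\lambda\ge1+\gamma\epsilon=\rho^{-2}$, formula (6) gives
$$w_{j+1}\le\rho w_j,\qquad\sum_{j>k}w_j\le W\rho^k. \tag{21}$$
In particular, the reset rule is well defined. Summing the geometric series gives
$$W=\frac{2\gamma}{\pi\rho}\int_0^\infty\frac{ds}{(1+\gamma\lambda)(1+\gamma\lambda-\rho^{-1})}.$$
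We have $\rho^{-1}\le\sqrt2$ and $\rho^{-1}\le1+\gamma\epsilon/2$. The second factor in the denominator is thus at least $\gamma\lambda/2$. Splitting the integral at $s=1/\gamma$ yields
$$W\le\frac{4\sqrt2}\pi\Big(\operatorname{arsinh}\frac{\sigma^2}{\epsilon^2}+1\Big)\le4\Big(1+\log\frac\sigma\epsilon\Big).$$

**The mixture identity.** For real $|g|\le\sigma$, we have $|1+i\gamma g|\le\rho^{-1}<1+\gamma\lambda$. Hence
$$\frac g{g^2+\lambda^2}=\operatorname{Im}\frac1{\lambda-ig}=\sum_{j\ge1}\frac{\gamma\operatorname{Im}[(1+i\gamma g)^j]}{(1+\gamma\lambda)^{j+1}}.$$
Integrate against $(2/\pi)\,ds$ on $(0,\infty)$. The left side becomes $g/\sqrt{g^2+\epsilon^2}$. Since $W<\infty$, the sum and integral may be exchanged, proving (5).

**Stability.** In one block, write (7) as $Y\leftarrow\mathsf M(X)Y$, where
$$Y=\begin{pmatrix}C\\S\end{pmatrix},\qquad\mathsf M(X)=\rho\begin{pmatrix}I&-\gamma X^\top\\\gamma X&I\end{pmatrix}.$$
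Direct multiplication gives
$$\mathsf M(X)^\top\mathsf M(X)=\rho^2\operatorname{diag}(I+\gamma^2X^\top X,\ I+\gamma^2XX^\top).$$
On $\mathcal S_\sigma$ its expectation is at most $I$, because $\rho^2(1+\gamma^2\sigma^2)=1$. A reset sets $Y=Y_0:=[I;0]$. Conditionally on the ages, induction therefore gives
$$\mathbb E\,Y^\top Y\preceq I. \tag{22}$$
Only conditional second-moment bounds on the inputs are used here. If $\|X\|_{\rm op}\le\sigma$, then $\mathsf M(X)$ is itself a contraction. These facts prove both bounds on the updates.

**Exactness.** Let $g=U\operatorname{diag}(s_a)V^\top$ be a thin singular value decomposition of the block mean. Jensen's inequality gives $s_a\le\sigma$. With $z_a:=\rho(1+i\gamma s_a)$, induction shows that
$$\mathsf M(g)^jY_0=\begin{pmatrix}V\operatorname{diag}(\operatorname{Re}z_a^j)V^\top\\U\operatorname{diag}(\operatorname{Im}z_a^j)V^\top\end{pmatrix}. \tag{23}$$

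The law $(w_j/W)$ is stationary for the age. Indeed, the mass entering age $j+1$ is $w_{j+1}/W$, and the mass entering age one is $\sum_j(w_j-w_{j+1})/W=w_1/W$. If the age exceeds the number of estimates seen, the buffers are still zero. Consequently, in each block,
$$h_k=\sum_{j\le qk}w_j\,[\,0\ \ I\,]\,\mathsf M(X_1)\cdots\mathsf M(X_j)Y_0.$$
Independence, (23), and (5) give $\mathbb E_\mu h_k\to\Psi_\epsilon(g_\mu)$. By (22), the $j$th term, taken over all blocks, has $L^2$ norm at most $w_j\sqrt{\bar n}$. Inequality (21) now gives (3) with the parameters in (11).

**Optimality.** Take independent symmetric two-point coordinates. Give the first variance $\sigma^2-d\delta$ and the others variance $\delta$. For small $\delta>0$, this law satisfies the inequalities defining $\mathcal S_\sigma$ strictly, so it is regular. Lemma A.2 and Theorem 3.1 imply
$$\beta_*\ge\Big(1+\frac{\epsilon^2}{\sigma^2-d\delta}\Big)^{-q/2}.$$
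Letting $\delta\to0$ gives $\beta_*\ge\rho^q$. □

### A.5 Proof of Corollary 4.2

For a regular $\mu\in\mathcal V_{2G}$, the ball $\mathbb B_\mu(\epsilon/(2G))$ lies in the domain of Lemma A.2. Theorem 4.1 and Lemma A.1 give the upper bound in (12).

For the lower bounds, take $f(x;\xi)=\langle\xi,x\rangle$ with $\xi$ uniform on the sphere of radius $G$. Then $X=d\langle\xi,z\rangle z$ has mean zero and covariance $G^2I$. Call its law $\mu_0$.

For small $b$, tilt the law of $\xi$ by $1+d\langle b,\xi\rangle$. Assumption 2.2 still holds. Under the original law, symmetry gives
$$\mathbb E[\xi\mid z,\langle\xi,z\rangle]=\langle\xi,z\rangle z=X/d.$$
The new law of $X$ is therefore $(1+\langle b,X\rangle)\mu_0$. Thus $\mu_0$ is regular in $\mathcal Z_G$.

Lemma A.2 gives $\kappa(\Psi_\epsilon,\mu_0)\le\epsilon/G$. Also $\nabla\Psi_\epsilon(0)=I/\epsilon$, so $\operatorname{tr}(J\Sigma_{\mu_0}J^\top)=dG^2/\epsilon^2$. The two parts of (4) give the lower bound in (12) and inequality (13).

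Finally, concavity gives $1-(1+t)^{-1/2}\ge t/4$ on $[0,1]$. Hence
$$\tau\le4\sigma^2/\epsilon^2. \tag{24}$$
For $\sigma=2G\sqrt m$, this yields $(1+\rho)/(1-\rho)\le2\tau\le32mG^2/\epsilon^2$. □

### A.6 Proof of Theorem 4.3

The function $F_r$ is $L$-smooth, $G$-Lipschitz, and bounded below by $\inf F$. Condition on the history at the start of a cycle. Its length $H$ is independent of the new oracle samples and directions, and
$$\Pr(H\ge j)=w_j/w_1.$$
By (21), $\mathbb EH=\ell$ and $\mathbb EH^2=\sum_j(2j-1)w_j/w_1\le2\ell\tau$.

**One cycle.** Define the buffers $Y_j=[C_j;S_j]$ for all $j\ge1$ by continuing the iteration without a reset. Let $g_j$ be the smoothed gradient at the point where the $j$th estimate is taken. All matrix operations below act blockwise.

Lemma A.1 and (22) give $\mathbb E\|Y_j\|^2\le\bar n$. Smoothness then gives
$$\big(\mathbb E\|g_j-g_1\|^2\big)^{1/2}\le L\eta W\sqrt{\bar n}\,(j-1).$$
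Since $\mathsf M$ is affine,
$$\mathbb EY_j=\mathsf M(g_1)\,\mathbb EY_{j-1}+\mathbb E\big[(\mathsf M(g_j)-\mathsf M(g_1))Y_{j-1}\big].$$
By Cauchy–Schwarz, the last term has norm at most $\gamma L\eta W\bar n(j-1)$. The matrix $\mathsf M(g_1)$ is a contraction, so
$$\|\mathbb EY_j-\mathsf M(g_1)^jY_0\|\le\gamma L\eta W\bar n\binom j2. \tag{25}$$

The cycle moves the parameter by $-\eta U$, where $U:=W\sum_{j\le H}S_j$. Independence of $H$ gives $\mathbb EU=\ell\sum_jw_j\mathbb ES_j$. Moreover, (21) implies
$$\sum_jw_j\binom j2=\sum_kk\sum_{j>k}w_j\le W\tau^2.$$
Combining (5), (23), and (25) with the bound on $\mathbb EH^2$, we obtain
$$\|\mathbb EU-\ell\Psi_\epsilon(g_1)\|\le\eta\ell\gamma L\bar nW^2\tau^2,\qquad\mathbb E\|U\|^2\le2\ell\tau\bar nW^2. \tag{26}$$

**Descent.** For a cycle starting at $x$, smoothness, (26), and $\|g_1\|\le G$ give
$$\mathbb EF_r(x-\eta U)\le F_r(x)-\eta\ell\langle g_1,\Psi_\epsilon(g_1)\rangle+\eta^2\ell L\bar nW^2\tau(1+G\gamma\tau).$$
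By (24), $\gamma\tau\le4/\epsilon$. Summing over $N$ cycles and dividing by $\eta\ell N$ proves (14).

**Tracking.** By (26), the direction of cycle $i$ can be written as $\ell\Psi_\epsilon(g^{(i)})+b_i+e_i$. Here $\|b_i\|=O(\eta)$, and the $e_i$ are martingale differences with uniformly bounded second moments.

Over at most $t/(\eta\ell)$ cycles, $\eta\sum b_i$ is $O(\eta)$ and $\eta\sum e_i$ has $L^2$ norm $O(\sqrt\eta)$. The map $\Psi_\epsilon\circ\nabla F_r$ has a finite Lipschitz constant $L'$, because $\Psi_\epsilon$ is smooth and the gradients are bounded. Thus $E_i:=\mathbb E\|x^{(i)}-\bar x^{(i)}\|$ satisfies
$$E_i\le O(\sqrt\eta)+\eta\ell L'\sum_{k<i}E_k.$$
The discrete Grönwall inequality gives $E_i\le O(\sqrt\eta)\,e^{L't}$, which proves (15). □
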